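# Which Unfoldings Does Robust Tensor Decomposition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex robust tensor decomposition combines an $\ell_1$ penalty with the nuclear norms of several unfoldings. For every family of unfoldings, we determine how many adversarial gross errors this program corrects, up to a factor depending only on the order $K$. For an $n\times\cdots\times n$ tensor of Tucker rank $r$ and incoherence $\mu$, the answer is $(n/\mu r)^{K-w}$, where $w$ is the size of the largest group of modes that no unfolding in the family splits. A sum of norms can therefore be polynomially more robust than each of its terms. It reaches the information-theoretic limit exactly when every pair of modes is separated, and $\lceil\log_2K\rceil$ unfoldings suffice for this. Under Gaussian noise we also bound the Frobenius error of each component, with no assumption on spikiness, conditioning or restricted eigenvalues.

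## 1 Introduction

Gu, Gui and Han [11] studied the observation model
$$\mathcal Y=\mathcal W^*+\mathcal V^*+\mathcal E\in\mathbb R^{n_1\times\cdots\times n_K},\tag{1}$$
where $\mathcal W^*$ has low Tucker rank, $\mathcal V^*$ is sparse with entries of arbitrary size, and $\mathcal E$ is dense noise. They penalize $\mathcal V$ by its $\ell_1$ norm and $\mathcal W$ by the overlapped Schatten-1 norm, which averages the nuclear norms of the $K$ mode unfoldings.

Other unfoldings could be used. A *cut* is a nonempty proper subset $A\subset[K]$, identified with its complement. The unfolding $\mathcal W_{(A)}$ has rows indexed by the modes in $A$ and columns indexed by the rest. A nonempty family $\mathfrak F$ of cuts defines the norm
$$R(\mathcal W)=\frac1{|\mathfrak F|}\sum_{A\in\mathfrak F}\|\mathcal W_{(A)}\|_*$$
and the estimator
$$\min_{\mathcal W,\mathcal V}\ \tfrac12\|\mathcal Y-\mathcal W-\mathcal V\|_F^2+\lambda R(\mathcal W)+\gamma\|\mathcal V\|_1.\tag{2}$$
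Its noiseless form is
$$\min_{\mathcal W}\ R(\mathcal W)+\tau\|\mathcal Y-\mathcal W\|_1.\tag{3}$$
The overlapped, square [16] and tensor-train [3] norms are all of this type.

For recovery from Gaussian measurements, a sum of norms is essentially no better than its best term [16, 17]. The bounds in [11] likewise average quantities that belong to individual unfoldings. We ask: (i) do several unfoldings together correct more gross errors than any one of them, and (ii) which families correct the most?

The answer depends only on the partition of the modes that the cuts generate. For third-order tensors of bounded rank and incoherence, every single unfolding is defeated by $O(n)$ errors. Any two unfoldings together correct every set of $cn^2$ errors, and even $cn^2$ errors in every slice at once.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results. Sections 5 and 6 give an algorithm and examples, and Section 7 concludes. All proofs are in the appendix.

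## 2 Related Work

For matrices, deterministic recovery guarantees begin with [7]. Hsu, Kakade and Zhang [12] allow a fraction of order $1/(\mu r)$ of errors in each row and column. We borrow their $\ell_1$ estimates for the tangent-space projection. Their theorem does not give ours when applied to an unfolding, because our adversary may destroy entire rows or columns of every unfolding. This obstruction was pointed out in [5], as a reason to prefer methods that do not unfold.

For sums of nuclear norms, [13] proves exact recovery when the errors are randomly located. The Frobenius bounds of [11] rest on a restricted eigenvalue assumption. That assumption is not automatic under full observation: it fails when $\mathcal W^*=\mathcal V^*$ has one nonzero entry. The sharper Frobenius bounds for matrices use an entrywise constraint [2, 12] or random outliers [8].

Among nonconvex methods, [6] treats adversarial errors that are sparse in each slice, at a level that decreases with the condition number $\kappa$. The method of [18] attains minimax noise rates from a suitable initialization. For $K=3$, [10] tolerates a fraction of order $1/(\mu^2r^3\kappa)$ in each fiber. A special case of Theorem 1 tolerates $1/(1600\mu^2r^2)$, and only asks for this in each slice. We know of no earlier work that determines the tolerance of a sum of nuclear norms, or its dependence on the family.

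Our proof uses the entropy approach to Loomis–Whitney-type inequalities [9, 14]. Choosing a different decomposition for each part of a set, according to its entropies, is an idea from database query evaluation [1, 15].

## 3 Notation and Background

We write $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and spectral norms. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. Let $S$ be the support of $\mathcal V^*$ and $s=|S|$. A *$B$-slice* is obtained by fixing the indices of the modes in $B\subset[K]$. A *mode-$k$ fiber* is obtained by fixing all indices but the $k$-th.

A cut *separates* two modes if it contains exactly one of them. The *cells* of $\mathfrak F$ are the maximal sets of modes no two of which are separated by a cut in $\mathfrak F$. They partition $[K]$. The family is *separating* if all its cells are singletons.

Let $P_A$ be the orthogonal projection onto the column space of $\mathcal W^*_{(A)}$, acting on the modes in $A$. Put $P_k=P_{\{k\}}$ and $Q_k=I-P_k$, and define
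$$\Pi_A=(I-P_A)(I-P_{A^c}),\qquad R^\perp(\mathcal X)=\frac1{|\mathfrak F|}\sum_{A\in\mathfrak F}\|(\Pi_A\mathcal X)_{(A)}\|_*.$$

**Assumption 1 (incoherence).** *The diagonal entries of $P_k$ are at most $1/m_k$, where $1\le m_k\le n_k$.*

This is the usual condition, with $m_k=n_k/(\mu r_k)$. Write $m_A=\prod_{k\in A}m_k$ and $n_A=\prod_{k\in A}n_k$, and put $M=m_{[K]}$ and $N=n_{[K]}$. The *cubic case* means $n_k=n$, $r_k=r$ and $m_k=m=n/(\mu r)$.

**Assumption 2 ($\eta$-sparsity).** *For each cell $B$ of $\mathfrak F$, every $B$-slice contains at most $\eta M/m_B$ elements of $S$.*

For a separating family in the cubic case, this allows a fraction $\alpha=\eta(\mu r)^{1-K}$ of every slice to be corrupted.

We record four standard facts. The range of $P_A$ lies in $\bigotimes_{k\in A}\operatorname{range}P_k$. Hence the columns of $P_A$ have length at most $m_A^{-1/2}$, its entries are at most $1/m_A$ in magnitude, and $Q_kP_A=0$ for $k\in A$. If $A\in\mathfrak F$ separates $k$ and $l$, it follows that $Q_kQ_l=Q_kQ_l\Pi_A$, so
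$$\|(Q_kQ_l\mathcal X)_{(A)}\|_*\le|\mathfrak F|\,R^\perp(\mathcal X)\le2^{K-1}R^\perp(\mathcal X).\tag{4}$$
Expanding a matrix $Z$ into its entries gives
$$\|P_AZP_{A'}\|_*\le\|Z\|_1/\sqrt{m_Am_{A'}}.\tag{5}$$
If a set $T$ of matrix positions has at most $a$ elements per row and $b$ per column, the Schur test and duality give
$$\|Z_T\|_1\le\sqrt{ab}\,\|Z\|_*.\tag{6}$$
Finally, let $U_A\Sigma_AV_A^\top$ be the compact SVD of $\mathcal W^*_{(A)}$, and let $\mathcal G$ be the average over $\mathfrak F$ of the refolded matrices $U_AV_A^\top$. The subgradients of the nuclear norm at $\mathcal W^*_{(A)}$ are $U_AV_A^\top+\Pi_AZ$ with $\|Z\|_{\rm op}\le1$. Therefore
$$R(\mathcal W^*+\mathcal X)\ge R(\mathcal W^*)+\langle\mathcal G,\mathcal X\rangle+R^\perp(\mathcal X),\qquad\|\mathcal G\|_\infty\le M^{-1/2}.\tag{7}$$

## 4 Main Results

Throughout, $\omega=4^K\sqrt{\eta M}$. When $\eta\le2^{-5K^2}$, we have $\omega\le\sqrt M/64$.

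### 4.1 Deterministic Bounds

Our key lemma says that a tensor cannot concentrate on $S$ unless it is far from the tangent space of some unfolding in the family. The auxiliary tensor $\mathcal D$ is needed only for Gaussian noise.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\eta\le2^{-5K^2}$. For all tensors $\mathcal H$ and $\mathcal D$,*
$$\|\mathcal H_S\|_1\le\tfrac18\|\mathcal H\|_1+2K^2\sqrt s\,\|\mathcal D\|_F+\omega R^\perp(\mathcal H+\mathcal D).$$

It yields recovery for every family.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\eta\le2^{-5K^2}$, and let $\tau=2/\sqrt M$. For arbitrary $\mathcal E$, every solution of (3) satisfies*
$$\|\widehat{\mathcal W}-\mathcal W^*\|_1\le8\|\mathcal E_{S^c}\|_1.$$
*In particular, if $\mathcal E=0$, then $\widehat{\mathcal W}=\mathcal W^*$ and $\mathcal Y-\widehat{\mathcal W}=\mathcal V^*$. For the overlapped norm with $K\ge3$, it suffices that $\eta\le40^{1-K}$.*

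The tolerated level is optimal for every family. To show this, let the $m_k$ be even integers with $rm_k\le n_k$. Let $\mathcal W^\circ$ be block diagonal, with $r$ all-ones blocks of size $m_1\times\cdots\times m_K$. It has Tucker rank $(r,\dots,r)$ and condition number one, and it satisfies Assumption 1.

**Theorem 2.** *Let $\mathcal E=0$.*

1. *For each cell $B$ of $\mathfrak F$, there is a corruption of $\mathcal W^\circ$ in $M/m_B$ entries, satisfying Assumption 2 with $\eta=1$, such that $\mathcal W^\circ$ does not solve (3) for any $\tau>0$. This remains true if $R$ is replaced by any nondecreasing function of the singular values of the unfoldings in $\mathfrak F$.*
2. *For each mode $k$, two different tensors of rank $(r,\dots,r)$ obeying Assumption 1 produce the same observation after $M/(2m_k)$ errors each. Both corruptions satisfy Assumption 2 for separating families with $\eta=1/2$.*

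Part 1 shows that changing the weights does not help, and neither does replacing nuclear norms by ranks. Part 2 applies to all estimators.

Let $b(\mathfrak F)$ be the largest $s$ such that, for some $\tau$, program (3) recovers every tensor obeying Assumption 1 from every corruption of at most $s$ entries.

**Corollary 1.** *In the cubic case with $m$ even, let $w$ be the size of the largest cell of $\mathfrak F$. Then*
$$\lfloor2^{-5K^2}m^{K-w}\rfloor\le b(\mathfrak F)<m^{K-w}.$$
*No estimator corrects $m^{K-1}/2$ errors. Thus, for fixed $K$ and $m\to\infty$, program (3) is order-optimal among all estimators if and only if $\mathfrak F$ is separating.*

This follows from the two theorems, since any set of at most $\eta m^{K-w}$ entries is $\eta$-sparse. For separating families, the tolerated fraction per slice, of order $(\mu r)^{1-K}$, is optimal as well.

### 4.2 Noisy Tensor Decomposition

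We now turn to (2). Let $d=\max_{A\in\mathfrak F}\max(n_A,n_{A^c})$ and $\nu=N/M$. In the cubic case, $\nu=(\mu r)^K$.

**Theorem 3.** *Let $\mathcal E$ have i.i.d. centered Gaussian entries of variance $\sigma^2>0$, and let Assumption 1 hold. Fix $\eta\le2^{-5K^2}$ and set*
$$\lambda=\sigma\max\{12\sqrt d,\ 64\,\omega\sqrt{\log N}\},\qquad\gamma=\max\{8\sigma\sqrt{\log N},\ 4\lambda/\sqrt M\}.$$
*With probability at least $1-|\mathfrak F|e^{-d/2}-4/N$, simultaneously for all $\mathcal V^*$ obeying Assumption 2, every solution of (2) satisfies*
$$\|\widehat{\mathcal W}-\mathcal W^*\|_F+\|\widehat{\mathcal V}-\mathcal V^*\|_F\le C_K\,\nu^{3/2}\sigma\Big(\sqrt d+\sqrt{\eta M\log N}\Big).$$

The corruption may depend on the noise, and the bound involves neither the magnitude nor the conditioning of $\mathcal W^*$.

For the overlapped norm in the cubic case with $\mu r$ bounded, the rate is $\sigma(\sqrt{n^{K-1}}+\sqrt{\alpha N\log N})$. This is the rate stated in [11] for $s\asymp\alpha N$, now obtained without their restricted eigenvalue assumption. Section 6 gives a family that lowers $n^{K-1}$ to $n^{\lceil K/2\rceil}$ with the same order of robustness.

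## 5 Algorithm

Both programs can be solved by consensus ADMM [4]. Minimizing over $\mathcal V$ in (2) produces the Huber loss, so each has the form $\min c\sum_A\|\mathcal W_{(A)}\|_*+\ell(\mathcal Y-\mathcal W)$ with an entrywise loss $\ell$. Introduce copies $\mathcal Z_j$ of $\mathcal W$ and scaled multipliers $\Gamma_j$ for $j\in\mathfrak F\cup\{0\}$. For a parameter $\rho>0$, iterate
$$\mathcal Z_A\leftarrow\operatorname{SVT}^A_{c/\rho}(\mathcal W+\Gamma_A),\qquad\mathcal Z_0\leftarrow\mathcal Y-\operatorname{prox}_{\ell/\rho}(\mathcal Y-\mathcal W-\Gamma_0),$$
$$\mathcal W\leftarrow\operatorname{mean}_j(\mathcal Z_j-\Gamma_j),\qquad\Gamma_j\leftarrow\Gamma_j+\mathcal W-\mathcal Z_j.$$
Here $\operatorname{SVT}^A$ soft-thresholds the singular values of unfolding $A$. Each iteration needs one SVD per cut.

## 6 Examples

In the cubic case, Corollary 1 gives the following orders.

| Family | Number of cuts | $b(\mathfrak F)$ |
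|---|---|---|
| $j\le K-1$ mode unfoldings | $j$ | $m^j$ |
| Square norm | $1$ | $m^{\lfloor K/2\rfloor}$ |
| Overlapped norm | $K$ | $m^{K-1}$ |
| Tensor-train norm | $K-1$ | $m^{K-1}$ |
| Binary family | $\lceil\log_2K\rceil$ | $m^{K-1}$ |

**The binary family.** Label the modes by distinct binary strings of length $\lceil\log_2K\rceil$, chosen in complementary pairs, with one string unpaired if $K$ is odd. Each bit defines a cut. This family is separating and has $d=n^{\lceil K/2\rceil}$. No smaller family is separating, since $q$ cuts generate at most $2^q$ cells.

**One instance that defeats all nonseparating families.** In the first block of $\mathcal W^\circ$, set to zero every entry with at least two indices equal to $1$. This makes at most $K^2m^{K-2}$ errors. By the proof of Theorem 2, every nonseparating family fails for every $\tau$. By Theorem 1, every separating family succeeds once $m$ is large. For $K=3$ the corruption consists of just three fibers.

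**The latent norm.** The latent Schatten norm [19] is the infimal convolution of the mode nuclear norms. It is at least the Frobenius norm and at most each of those nuclear norms. For $r=1$, setting one nonzero fiber of $\mathcal W^\circ$ to zero keeps one unfolding of rank one, and so lowers the latent norm. With this norm, (3) therefore fails after $m$ errors, whatever $K$ is. The advantage over the overlapped norm that [19] found for Gaussian noise is reversed for gross corruption.

## 7 Conclusions

The worst-case robustness of a sum of nuclear norms is determined by the cells of its family of unfoldings. Separating families, including the one used in [11], attain the information-theoretic order. We have not optimized the dependence on $K$. The rate in Theorem 3 is not minimax optimal, and nonconvex methods do better when the signal is strong and well conditioned [6, 18].

## Appendix: Proofs

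For Lemma 1 and Theorem 3, merge the modes of each cell $B$ into one mode. By Section 3, Assumption 1 holds for this mode with parameter $m_B$. The quantities $R,R^\perp,M,N,d$ are unchanged. The order does not increase, so the constants in Lemma 1 only improve. In those two proofs we may therefore assume that $\mathfrak F$ is separating.

### A. Two entropy lemmas

Fix $L>1$ and a tensor $\mathcal H$ with $\|\mathcal H\|_1=1$. The *mass* of a set $T$ of entries is $\|\mathcal H_T\|_1$. Let $f_k(i)$ be the mass of the mode-$k$ fiber through the entry $i$. Call $i$ a *$k$-peak* if
$$|\mathcal H(i)|>Lf_k(i)/m_k.$$
A mode-$k$ fiber contains at most $m_k/L$ such entries. At each of them,
$$|P_k\mathcal H(i)|\le f_k(i)/m_k\le|\mathcal H(i)|/L.\tag{8}$$

**Lemma 2.** *Let $T\subset S$ have mass $a>0$. Let $X=(X_1,\dots,X_K)$ have distribution $p=|\mathcal H_T|/a$. With $h$ denoting Shannon entropy, set*
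$$g(A)=h(X)-h(X_{A^c})-\log m_A,\qquad A\subset[K].$$

1. *The function $g$ is supermodular, and $g(\emptyset)=0$.*
2. *For every $k$, $g([K]\setminus\{k\})\le\log\eta$.*
3. *If $T$ contains no $k$-peak, then $g(\{k\})\ge\log(a/L)$.*
4. *If $|\mathcal Z|\ge|\mathcal H|/2$ on $T$, then $a\le2\sqrt{Me^{g(A)+g(A^c)}}\,\|\mathcal Z_{(A)}\|_*$ for every cut $A$.*

*Proof.* Part 1 is the submodularity of entropy. Part 2 holds because, given $X_k$, the variable $X$ takes at most $\eta M/m_k$ values.

The other parts use Gibbs' inequality: $\mathbb E\log u(X_A)\le-h(X_A)$ for every probability vector $u$. In part 3 we have $p\le Lf_k/(am_k)$, and $f_k$ is a probability vector on the indices other than the $k$-th. Taking expected logarithms gives
$$h(X)\ge\log(am_k/L)+h(X_{[K]\setminus\{k\}}).$$

For part 4, take an SVD $Z=\mathcal Z_{(A)}=\sum_j\sigma_ju_jv_j^\top$. Define probability vectors
$$u(x)=\sum_j\sigma_ju_j(x)^2/\|Z\|_*,\qquad v(y)=\sum_j\sigma_jv_j(y)^2/\|Z\|_*.$$
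By Cauchy–Schwarz, on $T$,
$$(a/2)^2p(x,y)^2\le Z(x,y)^2\le\|Z\|_*^2\,u(x)v(y).$$
Taking expected logarithms gives
$$2\log(a/2)\le2\log\|Z\|_*+2h(X)-h(X_A)-h(X_{A^c}).$$
The entropy terms add up to $g(A)+g(A^c)+\log M$. ∎

The next lemma finds a cut for which part 4 is useful.

**Lemma 3.** *Let $\mathfrak F$ be separating, and let $g$ be supermodular with $g(\emptyset)=0$. Let $J\subset[K]$, $\Lambda\ge0$ and $\theta<-(K-1)\Lambda$. Suppose that $g([K]\setminus\{k\})\le\theta$ for all $k$, and that $g(\{k\})\ge-\Lambda$ for $k\notin J$. Then some $A\in\mathfrak F$ separates two elements of $J$ and satisfies $g(A)+g(A^c)\le\theta$.*

*Proof.* The function $g$ is superadditive on disjoint sets. So if $z\in B$ and $B\cap J\subset\{z\}$, then
$$g(B^c)\le g([K]\setminus\{z\})-\sum_{k\in B\setminus\{z\}}g(\{k\})\le\theta+(|B|-1)\Lambda.\tag{9}$$
If $|J|\le1$, taking $B=[K]$ gives $0<0$. Hence $|J|\ge2$.

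Start from the partition $\{[K]\}$. While some block $B$ contains two elements of $J$, choose $A\in\mathfrak F$ separating them, and replace $B$ by $B\cap A$ and $B\cap A^c$. After $|J|-1$ steps, each block contains exactly one element of $J$.

Track the potential $\sum_Bg(B^c)$, summed over the blocks. It starts at $0$. For one step, write $U=B^c$. Supermodularity gives
$$g(U\cup A)\ge g(U)+g(A)-g(U\cap A),$$
$$g(U\cup A^c)\ge g(U)+g(A^c)-g(U\cap A^c),$$
$$g(U)\ge g(U\cap A)+g(U\cap A^c).$$
Therefore the change in potential satisfies
$$g(U\cup A)+g(U\cup A^c)-g(U)\ge g(A)+g(A^c).$$
By (9), the final potential is at most $|J|\theta+(K-|J|)\Lambda\le(|J|-1)\theta$. So one of the $|J|-1$ steps used a cut with $g(A)+g(A^c)\le\theta$. ∎

### B. Proof of Lemma 1

By homogeneity, assume $\|\mathcal H\|_1=1$. Take $L=32K^2$.

For $k\ne l$, let $T_{kl}$ be the set of entries of $S$ that are both $k$-peaks and $l$-peaks. Apply (6) and (5) to each matrix obtained by fixing all indices except the $k$-th and $l$-th, and sum. This gives
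$$\|(P_kP_l\mathcal H)_{T_{kl}}\|_1\le1/L.$$
Also, $\|(Q_kQ_l\mathcal D)_S\|_1\le\sqrt s\|\mathcal D\|_F$.

Discard an entry $i$ if, for some pair $k\neq l$, it lies in $T_{kl}$ and
$$|P_kP_l\mathcal H(i)|+|Q_kQ_l\mathcal D(i)|>|\mathcal H(i)|/4.$$
The discarded mass is at most
$$4\binom K2\Big(\frac1L+\sqrt s\|\mathcal D\|_F\Big)\le\frac1{16}+2K^2\sqrt s\|\mathcal D\|_F.$$
At every remaining entry of $T_{kl}$, the expansion $Q_kQ_l=I-P_k-P_l+P_kP_l$ and (8) give
$$|Q_kQ_l(\mathcal H+\mathcal D)(i)|\ge\Big(1-\frac2L-\frac14\Big)|\mathcal H(i)|\ge\frac12|\mathcal H(i)|.\tag{10}$$

Partition the remaining entries of $S$ into at most $2^K$ classes, according to the set $J$ of modes in which they are peaks. The classes of mass below $2^{-K-4}$ contribute at most $1/16$ in total.

Consider a class of mass $a\ge2^{-K-4}$, and its function $g$ from Lemma 2. Put $\Lambda=\log(2^{K+9}K^2)$ and $\theta=\log\eta$. Then $\theta<-(K-1)\Lambda$, because
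$$(K-1)(K+9+2\log_2K)\le(K-1)(2K+10)<5K^2.$$
Parts 1–3 of Lemma 2 supply the other hypotheses of Lemma 3. We obtain a cut $A\in\mathfrak F$ that separates some $k,l\in J$ and has $g(A)+g(A^c)\le\log\eta$.

By (10), part 4 of Lemma 2 applies to $\mathcal Z=Q_kQ_l(\mathcal H+\mathcal D)$. Together with (4), it gives
$$a\le2^K\sqrt{\eta M}\,R^\perp(\mathcal H+\mathcal D).$$
Adding the discarded mass and the masses of all classes proves the lemma. ∎

### C. Proof of Theorem 1

We first show that, under either hypothesis on $\eta$,
$$\|\mathcal H_S\|_1\le\tfrac18\|\mathcal H\|_1+\tfrac14\sqrt M\,R^\perp(\mathcal H)\quad\text{for all }\mathcal H.\tag{11}$$
For $\eta\le2^{-5K^2}$, this follows from Lemma 1 with $\mathcal D=0$.

For the overlapped norm with $\eta\le40^{1-K}$, normalize $\|\mathcal H\|_1=1$ and take $L=2$. For $k\ge2$, let $S_k$ be the set of $k$-peaks in $S$, and let $S_0$ be the rest of $S$. If $S_0$ has mass $a>0$, parts 1–3 of Lemma 2 give $(K-1)\log(a/2)\le\log\eta$. Hence $a\le1/20$.

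Fix $k\ge2$ and write $P'=P_{[K]\setminus\{k\}}$. By (8), on $S_k$,
$$\tfrac12|\mathcal H|\le|Q_k\mathcal H|\le|\Pi_{\{k\}}\mathcal H|+|P'\mathcal H|+|P_kP'\mathcal H|.$$
In the mode-$k$ unfolding, $S_k$ has at most $\eta M/m_k$ entries per row and $m_k/2$ per column. The entries of $P'$ are at most $m_k/M$ in magnitude, so $\|(P'\mathcal H)_S\|_1\le\eta$. Bounding the other two terms by (6) and (5) gives
$$\|\mathcal H_{S_k}\|_1\le\sqrt{2\eta M}\,\|(\Pi_{\{k\}}\mathcal H)_{(\{k\})}\|_*+2\eta+\sqrt{2\eta}.$$
For $K\ge3$ we have $\frac1{20}+(K-1)(2\eta+\sqrt{2\eta})<\frac18$ and $K\sqrt{2\eta}<\frac14$. Summing over $k$ proves (11).

Now let $\Delta=\widehat{\mathcal W}-\mathcal W^*$. The triangle inequality on $S$ and on $S^c$ gives
$$\|\mathcal Y-\widehat{\mathcal W}\|_1-\|\mathcal Y-\mathcal W^*\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1-2\|\mathcal E_{S^c}\|_1.$$
By (7), $R(\widehat{\mathcal W})-R(\mathcal W^*)\ge R^\perp(\Delta)-\frac\tau2\|\Delta\|_1$. Optimality and (11) therefore yield
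$$0\ge R^\perp(\Delta)+\frac\tau2\|\Delta\|_1-2\tau\|\Delta_S\|_1-2\tau\|\mathcal E_{S^c}\|_1\ge\frac\tau4\|\Delta\|_1-2\tau\|\mathcal E_{S^c}\|_1.\qquad∎$$

### D. Proof of Theorem 2

For $B\subset[K]$, let $T_B$ be the set of entries of the first block whose indices in $B$ all equal $1$. Then $|T_B|=M/m_B$.

*Part 1.* Let $B$ be a cell, and let $\mathcal V^*$ be any tensor equal to $-1$ on $T_B$. The choice $\mathcal V^*=-\mathbf 1_{T_B}$ has the stated sparsity. Put $\mathcal W'=\mathcal W^\circ-\mathbf 1_{T_B}$, which is $\mathcal W^\circ$ with one $B$-slice set to zero.

The cell $B$ lies on one side of every cut in $\mathfrak F$. In each of these unfoldings we have therefore only set some rows, or some columns, to zero, and no singular value increases. Meanwhile,
$$\|\mathcal Y-\mathcal W'\|_1=\|\mathcal Y-\mathcal W^\circ\|_1-|T_B|.$$
So $\mathcal W'$ has a strictly smaller objective value.

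*Part 2.* Let $\mathcal W'$ be $\mathcal W^\circ$ with the signs on $T_{\{k\}}$ reversed. This multiplies mode $k$ by a diagonal sign matrix, so it preserves the rank and Assumption 1. Let $\mathcal Y$ be $\mathcal W^\circ$ with the signs reversed on half of $T_{\{k\}}$. It differs from each of the two tensors in $M/(2m_k)$ entries. For $l\ne k$, an $\{l\}$-slice contains at most $M/(m_km_l)\le M/(2m_l)$ of them. ∎

### E. Proof of Theorem 3

Below, $C$ denotes constants depending only on $K$. Put $\mathcal E^\perp=|\mathfrak F|^{-1}\sum_A\Pi_A\mathcal E$. Its entries are centered Gaussians of variance at most $\sigma^2$.

A standard Gaussian $a\times b$ matrix has spectral norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. This fact and a union bound show that, with the stated probability,
$$\max_{A\in\mathfrak F}\|\mathcal E_{(A)}\|_{\rm op}\le\lambda/4,\qquad\|\mathcal E\|_\infty\le\gamma/4,\qquad\|\mathcal E^\perp\|_\infty\le\gamma/4.$$
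This event does not involve $\mathcal V^*$, and we work on it from now on.

Every $P_A$ has rank $\operatorname{tr}P_A\le n_A/m_A\le\nu$, so $\|\mathcal E-\mathcal E^\perp\|_F\le\sqrt{2\nu}\,\lambda/4$. We also have $\|\mathcal G\|_F\le\sqrt\nu$ and $s\le\eta M\nu$. The choice of parameters gives
$$\lambda/\sqrt M\le\gamma/4,\qquad8\gamma\omega\le\lambda,\qquad\gamma\sqrt s\le\sqrt\nu\,\lambda.\tag{12}$$

Let $\Delta=\widehat{\mathcal W}-\mathcal W^*$ and $\Psi=\mathcal Y-\widehat{\mathcal W}-\widehat{\mathcal V}$. Let $\psi$ denote entrywise clipping to $[-\gamma,\gamma]$. The optimality conditions of (2) are
$$\Psi=\psi(\mathcal V^*+\mathcal E-\Delta),\qquad\Psi\in\lambda\,\partial R(\widehat{\mathcal W}).$$

**Step 1: a global bound.** Let $\mathcal D$ be the restriction of $\Delta$ to $\{i\notin S:|\mathcal E(i)-\Delta(i)|\le\gamma\}$, and let $\mathcal H=\Delta-\mathcal D$. At the other entries outside $S$, we have $\Psi=-\gamma\operatorname{sign}\Delta$. With (7), this gives
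$$\lambda\langle\mathcal G,\Delta\rangle+\lambda R^\perp(\Delta)\le\langle\Psi,\Delta\rangle\le\langle\mathcal E,\mathcal D\rangle-\|\mathcal D\|_F^2-\gamma\|\mathcal H\|_1+2\gamma\|\mathcal H_S\|_1.$$
Each of the terms $\langle\mathcal E,\mathcal D\rangle$, $-\lambda\langle\mathcal G,\Delta\rangle$ and $2\gamma\|\mathcal H_S\|_1$ is at most
$$C\sqrt\nu\,\lambda\|\mathcal D\|_F+\tfrac\gamma4\|\mathcal H\|_1+\tfrac\lambda4R^\perp(\Delta).$$
For the first term, use
$$\langle\mathcal E,\mathcal D\rangle=\langle\mathcal E-\mathcal E^\perp,\mathcal D\rangle-\langle\mathcal E^\perp,\mathcal H\rangle+\langle\mathcal E^\perp,\Delta\rangle.$$
For the second, use the bounds on $\mathcal G$ and (12). For the third, use Lemma 1 and (12). Consequently,
$$\|\mathcal D\|_F^2+\tfrac\gamma4\|\mathcal H\|_1+\tfrac\lambda4R^\perp(\Delta)\le C\sqrt\nu\,\lambda\|\mathcal D\|_F,$$
and so
$$\|\mathcal D\|_F\le C\sqrt\nu\,\lambda,\qquad\gamma\|\mathcal H\|_1\le C\nu\lambda^2,\qquad R^\perp(\Delta)\le C\nu\lambda.\tag{13}$$
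Using $\sqrt\nu\lambda\le\gamma\sqrt N$ and (4), we deduce
$$\|\Delta\|_1\le C\gamma N,\qquad\|Q_kQ_l\Delta\|_F\le C\nu\lambda\quad(k\ne l).\tag{14}$$

**Step 2: a bound for each slice.** Fix a mode $k$ and put $\bar P_k=\prod_{l\ne k}P_l$. A subscript $t$ denotes the $t$-th $\{k\}$-slice. For a vector $u$, both $u^\top\Delta$ and $u\otimes x$ are taken in mode $k$. Set
$$p=P_ke_t,\quad q=e_t-p,\quad y=p^\top\Delta,\quad x=q^\top\Delta=\Delta_t-y,\quad z_t=x-\bar P_kx.$$
By (14), $\|y\|_1\le\|\Delta\|_1/m_k\le C\gamma N/m_k$.

Multiplying mode $k$ by the contraction $I-qq^\top$ does not increase $R$. Since $q^\top\mathcal W^*=0$, it maps $\widehat{\mathcal W}$ to $\widehat{\mathcal W}-q\otimes x$. The subgradient inequality thus gives $\langle\Psi,q\otimes x\rangle\ge0$, that is,
$$\langle\Psi_t,x\rangle\ge\langle\Psi,p\otimes\bar P_kx\rangle+\langle\Psi,p\otimes z_t\rangle.$$
Expanding $x$ into its entries writes $p\otimes\bar P_kx$ as a sum of rank-one tensors, and shows that $R(p\otimes\bar P_kx)\le\|x\|_1/\sqrt M$. Also, $|\langle\Psi,\cdot\rangle|\le\lambda R(\cdot)$ and $\|\Psi\|_F\le\gamma\sqrt N$. Hence
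$$\langle\Psi_t,x\rangle\ge-\tfrac\gamma4\|x\|_1-\gamma\sqrt{N/m_k}\,\|z_t\|_F.\tag{15}$$

For an upper bound, note that $\psi(e-\xi)\xi\le-\gamma|\xi|+2\gamma(\gamma+|e|)$ for all real $e,\xi$. This is checked separately for $|\xi|>\gamma+|e|$ and $|\xi|\le\gamma+|e|$. Apply it outside $S$ with $e=\mathcal E_t-y$ and $\xi=x$, and use $|\Psi|\le\gamma$ on $S$. We get
$$\langle\Psi_t,x\rangle\le-\gamma\|x\|_1+2\gamma\|x_{S_t}\|_1+C\gamma^2N/m_k.\tag{16}$$
Since $\|\bar P_kx\|_\infty\le(m_k/M)\|x\|_1$ and $|S_t|\le\eta M/m_k$,
$$\|x_{S_t}\|_1\le\eta\|x\|_1+\sqrt{N/m_k}\,\|z_t\|_F.$$
Combining this with (15), (16) and $\eta\le1/8$ yields
$$\|\mathcal H_t\|_1\le\|x\|_1+\|y\|_1\le6\sqrt{N/m_k}\,\|z_t\|_F+C\gamma N/m_k.\tag{17}$$

**Step 3: summation.** The $z_t$ are the slices of $(I-\bar P_k)Q_k\Delta$, and $I-\bar P_k\preceq\sum_{l\ne k}Q_l$. By (14), $\sum_t\|z_t\|_F^2\le C\nu^2\lambda^2$.

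For nonnegative numbers, $u\le a+b$ implies $u^2\le a^2+2bu$. Applying this to (17) and using (13),
$$\|\bar P_k\mathcal H\|_F^2\le\frac{m_k}M\sum_t\|\mathcal H_t\|_1^2\le C\nu\Big(\sum_t\|z_t\|_F^2+\gamma\|\mathcal H\|_1\Big)\le C\nu^3\lambda^2.$$
By (13), the same bound holds for $\|\bar P_k\Delta\|_F^2$.

The projections $P_k$ commute, and on each of their joint eigenspaces one checks that
$$I\preceq\sum_k\bar P_k+\sum_{k<l}Q_kQ_l.$$
With (14), this gives $\|\Delta\|_F\le C\nu^{3/2}\lambda$.

Finally, $\widehat{\mathcal V}$ is the soft-thresholding of $\mathcal V^*+\mathcal E-\Delta$ at level $\gamma$. So $|\widehat{\mathcal V}-\mathcal V^*|\le|\Delta|+2\gamma\mathbf 1_S$ entrywise, and (12) gives $\|\widehat{\mathcal V}-\mathcal V^*\|_F\le C\nu^{3/2}\lambda$. Substituting the value of $\lambda$ completes the proof. ∎
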